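# A Simpler Algorithm for the Maximum Overlap of Convex Polytopes under Translation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two convex polytopes in $\mathbb{R}^d$, for a constant $d\ge 3$, given by $n$ halfspaces in total. Ahn, Cheng and Reinbacher showed how to find a translation whose overlap is within an additive $\varepsilon>0$ of the maximum. With high probability, their algorithm takes $O(n^{\lfloor d/2\rfloor+1}\log^d n)$ time, or $O(n\log^{3.5}n)$ time in $\mathbb{R}^3$. We give a short proof of these results in the same model, a randomized real RAM that solves polynomial systems of constant size in constant time. The proof views the intersections as slices of the product of the two polytopes and rests on one vertex count. With standard convex hull and ray shooting subroutines, our algorithm takes $O(n^{\lfloor d/2\rfloor}\log^d n)$ time with high probability. As in the earlier work, the error comes only from an initial perturbation, and no bound depends on $\varepsilon$.

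## 1 Introduction

A common way to compare two shapes is to move one of them until the volume of their intersection, called the *overlap*, is as large as possible. This paper treats two convex polytopes in $\mathbb{R}^d$ under translation. The dimension $d\geq 3$ is a constant, and $n$ is the total number of bounding halfspaces.

For convex polygons, de Berg et al. [4] solved the problem in $O(n\log n)$ time, and Chan and Hair [6] obtained linear expected time. Higher dimensions were studied by Ahn, Brass and Shin [1] and by Fukuda and Uno [11]. Ahn, Cheng and Reinbacher [2] then found an overlap within an additive $\varepsilon$ of the optimum in $O(n^{\lfloor d/2\rfloor+1}\log^d n)$ time, and in $O(n\log^{3.5}n)$ time for $d=3$. Both bounds hold with high probability and are independent of $\varepsilon$.

Chan and Hair [6] remarked that $O(n\,\mathrm{polylog}\,n)$ time in $\mathbb{R}^3$ also follows by applying multidimensional parametric search [17] to a parallel convex hull algorithm. They do not specify the exponent of the logarithm. One expects their remark to extend to higher dimensions through the parallel algorithms of [3]. This route is quick to state, but its work lies in those two substantial tools.

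We give a direct proof of the general bound of [2] (Theorem 1). The only algorithm that our search takes from the literature is linear programming in fixed dimension. Replacing two brute-force subroutines by standard ones lowers the bound to $O(n^{\lfloor d/2\rfloor}\log^d n)$, which also covers the three-dimensional result (Theorem 2). The error and probability guarantees are those of [2], and so is the model: a real RAM that draws uniform random numbers and solves polynomial systems of constant size and degree in $O(1)$ time. In particular, it maximizes a polynomial of degree $d$ over a simplex in $O(1)$ time.

The overall plan comes from [2]: discard most combinatorial events by sampling, list the rest by walking along edges, and recurse on the dimension as Megiddo [14] does. Our sampling argument is Clarkson's [9], and Chan and Hair [6] also recurse on simplices cut by random samples. The slicing viewpoint is that of fiber polytopes [5], and Lemma 3 is a form of the Cayley trick [12].

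Our contribution is to carry out the plan on a single polytope in $\mathbb{R}^{2d}$. One short count (Lemma 4) then shows both that few events survive and that none is missed. It replaces the characterization of face pairs and the red–blue charging argument in [2]. We also dispense with the $\varepsilon$-net and cutting theorems, the bounded incidence condition on the event hyperplanes, the treatment of points where the overlap is not differentiable, and the four-case enumeration in $\mathbb{R}^3$.

## 2 Preliminaries

Polytopes are closed and bounded. A simplex in $\mathbb{R}^d$ may have any dimension from $0$ to $d$, and it counts as one of its own faces. We write $\mathrm{aff}(X)$ for the affine hull of $X$ and use $+$ for Minkowski sums. A linear constraint is *tight* at a point if it holds there with equality. An affine function *crosses* a set if it takes both a positive and a negative value on it. A function that crosses a simplex crosses one of its edges.

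Put $N=n^{\lfloor d/2\rfloor}$. We use three classical facts.

**Lemma 1**

(i) (Upper bound theorem [13]) *A polytope in $\mathbb{R}^d$ defined by $n$ inequalities has $O(N)$ vertices.*

(ii) (Minkowski, Brunn–Minkowski; see [15]) *For non-empty compact convex sets $C_0,\dots,C_m\subset\mathbb{R}^d$, the volume of $\sum_i\lambda_iC_i$ is a polynomial of degree at most $d$ in $\lambda_0,\dots,\lambda_m\ge0$, and its $d$th root is concave.*

(iii) (Megiddo [14]) *A linear program with $O(1)$ variables and $n$ constraints can be solved in $O(n)$ time.*

## 3 Overview

Write the input as $P_j=\{x: a_i\cdot x\le 1 \text{ for } i\in I_j\}$ for $j\in\{1,2\}$, where $I_1$ and $I_2$ partition $\{1,\dots,n\}$. Call it *generic* if at most $d$ constraints of $P_j$ are tight at any point of $P_j$, and no two of the $n$ vectors $a_i$ are parallel. Appendix A reduces an arbitrary input to a generic one of this form, at an additive cost of $\varepsilon$. We assume a generic input from now on and solve it exactly.

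We use the following notation.

- $Q_\alpha=(P_1+\alpha)\cap P_2$ and $\omega(\alpha)=\mathrm{vol}(Q_\alpha)$.
- $P=P_1\times P_2\subset\mathbb{R}^{2d}$ and $\pi(x,y)=y-x$. A point $v$ lies *over* $\pi(v)$.
- For a simplex $\tau\subset\mathbb{R}^d$ of translations, $K_\tau=P\cap\pi^{-1}(\tau)$.
- A vertex of $K_\tau$ is *stray* if it does not lie over a vertex of $\tau$.

The polytope $K_\tau$ is defined by the $n$ constraints of $P$ and $O(1)$ constraints from $\tau$. Only $O(1)$ of these are tight at any of its points, however $\tau$ is placed. For a single translation $\alpha$, the slice $K_\alpha=\{(y-\alpha,y):y\in Q_\alpha\}$ is an affine copy of $Q_\alpha$.

The aim is to shrink $\tau$ around an optimal translation until $K_\tau$ has no stray vertex, because $\omega$ is then a polynomial on $\tau$. Each stray vertex can be charged to an affine function that crosses $\tau$, taken from a list of length $O(N^2)$. This list is too long to write down, but we can sample from it. A first phase does so until $K_\tau$ has $O(N)$ vertices. These vertices supply a list of length $O(N)$, and a second phase shrinks $\tau$ until nothing in that list crosses it.

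The search is steered by the following standard properties of $\omega$.

**Lemma 2** *The set $\{\omega>0\}$ is convex, and $\omega^{1/d}$ is concave on it. The function $\omega$ is continuously differentiable, with*
$$\nabla\omega(\alpha)=\sum_{i\in I_1}F_i\,a_i/\|a_i\|,$$
*where $F_i$ is the $(d-1)$-volume of the part of $Q_\alpha$ on which constraint $i$ is tight.*

*Proof.* The first claim follows from Lemma 1(ii) and the inclusion $Q_{(1-t)\alpha+t\alpha'}\supseteq(1-t)Q_\alpha+tQ_{\alpha'}$ for $t\in[0,1]$.

For $b\in\mathbb{R}^n$, let $V(b)$ be the volume of $\{y:a_i\cdot y\le b_i\text{ for all }i\}$, and define $F_i(b)$ for this polytope. No other bounding hyperplane is parallel to the $i$th, so $F_i(b)$ is continuous by dominated convergence. Slicing parallel to the $i$th hyperplane gives $\partial V/\partial b_i=F_i(b)/\|a_i\|$. Hence $V$ is continuously differentiable. Now substitute $b_i=1+a_i\cdot\alpha$ for $i\in I_1$ and $b_i=1$ for $i\in I_2$. ◻

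## 4 Algorithm

Let $S$ be a set of constraints of $P$ that are tight at a common point of $P$, and let $A_S\subseteq\mathbb{R}^{2d}$ be the flat on which they are all tight. Fix $d$ affine functions $\ell_{S,1},\dots,\ell_{S,d}$ on $\mathbb{R}^d$ whose common zero set is the flat $\pi(A_S)$. Some or all of them may be identically zero. Gaussian elimination produces them in $O(1)$ time.

The list $L(\tau)$ has an entry $\ell_{S,i}$ for every triple $(w,S,i)$, where $w$ is a vertex of $K_\tau$, $S$ is a subset of the constraints of $P$ tight at $w$, and $1\le i\le d$. Repetitions are kept. Each vertex contributes at most $d4^d$ entries.

We begin by listing the vertices of $P_1$ and $P_2$ with their tight constraints and choosing a simplex $\tau_0\supseteq\pi(P)$. Then $K_{\tau_0}=P$, so $L_0=L(\tau_0)$ has $O(N^2)$ entries. We never store $L_0$. A vertex of $P$ is a pair of vertices of $P_1$ and $P_2$ and has exactly $2d$ tight constraints, so a uniformly random entry can be drawn in $O(1)$ time.

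The answer is Search$(\tau_0)$, shown in Figure 1. The constants $C$ and $r$ are chosen later.

> **Search**$(\tau)$ /\* return a maximizer of $\omega$ over $\tau$ \*/
>
> 1. If $\tau$ is a point or $\omega$ vanishes on $\tau$, return any point of $\tau$.
> 2. Repeat $\lceil C\log n\rceil$ times: $\tau:=$ Shrink$(\tau,L_0,N)$.
> 3. Generate $L:=L(\tau)$.
> 4. While some entry of $L$ crosses $\tau$: $\tau:=$ Shrink$(\tau,L,|L|)$.
> 5. Interpolate $\omega$ on $\tau$ by a polynomial of degree at most $d$. Return a maximizer of this polynomial over $\tau$.
>
> **Shrink**$(\tau,L,s)$ /\* return a simplex in $\tau$ with the same dimension and the same maximum of $\omega$ \*/
>
> 1. Draw $4rs$ entries of $L$ independently and uniformly. If fewer than $r$ of them cross $\tau$, return $\tau$. Otherwise, call the first $r$ that do the *samples*.
> 2. Cut $\tau$ into cells along the zero sets of the samples, and triangulate each cell without new vertices. Call the resulting simplices of dimension $\dim\tau$ the *pieces*.
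> 3. Run Search on every facet of every piece, and also find a point of $\tau$ where $\omega>0$. Among all these points, let $\beta$ have the largest overlap. Let $g$ be the orthogonal projection of $\nabla\omega(\beta)$ onto the linear subspace parallel to $\mathrm{aff}(\tau)$.
> 4. Return a piece that contains $\beta+tg$ for all sufficiently small $t>0$. If there is none, return a piece that contains $\beta$.

Figure 1: The procedures Search and Shrink.

One linear program decides whether $\omega$ is positive somewhere on $\tau$ and, if so, finds such a point. It maximizes $t$ subject to $\pi(v)\in\tau$ and to every constraint of $P$ having slack at least $t$ at $v$. The answer is yes exactly when the optimum is positive.

### 4.1 How Search works

**Lemma 3** *If $K_\tau$ has no stray vertex, then $\omega$ agrees on $\tau$ with a polynomial of degree at most $d$.*

*Proof.* Let $\alpha_0,\dots,\alpha_m$ be the vertices of $\tau$, and let $\alpha=\sum_i\lambda_i\alpha_i$ have positive barycentric coordinates $\lambda_i$. Any point of $K_\alpha$ is a convex combination of vertices of $K_\tau$. Barycentric coordinates are unique, so the vertices over $\alpha_i$ have total weight $\lambda_i$. Hence $K_\alpha\subseteq\sum_i\lambda_iK_{\alpha_i}$, and convexity gives the reverse inclusion. Therefore
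$$Q_\alpha=\lambda_0Q_{\alpha_0}+\dots+\lambda_mQ_{\alpha_m}.$$
If some $Q_{\alpha_i}$ is empty, then $\omega(\alpha)=0$ for all such $\alpha$. Otherwise, Lemma 1(ii) applies. Continuity extends the formula to all of $\tau$. ◻

The next lemma is the key to both phases.

**Lemma 4** *Let $\rho\subseteq\tau$ be simplices, and suppose that $k$ entries of $L(\tau)$ cross $\rho$. Then $K_\rho$ has at most $2^{d+1}k$ stray vertices, and $O(N+k)$ vertices in all.*

*Proof.* Let $v$ be a stray vertex of $K_\rho$. Let $S$ be the set of constraints of $P$ tight at $v$, and let $\sigma$ be the face of $\rho$ with $\pi(v)$ in its relative interior. Since $v$ is stray, $\dim\sigma\ge1$.

Near $v$, the flat $A_S\cap\pi^{-1}(\mathrm{aff}(\sigma))$ is contained in $K_\rho$. As $v$ is a vertex, this flat is $\{v\}$. Thus the pair $(S,\sigma)$ determines $v$, and
$$\pi(A_S)\cap\mathrm{aff}(\sigma)=\{\pi(v)\}.$$
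So some $\ell_{S,i}$ vanishes at $\pi(v)$ but not on all of $\sigma$. Since $\pi(v)$ is relatively interior to $\sigma$, this function crosses $\sigma$, and hence $\rho$.

The set $K_\tau\cap A_S$ is a face of $K_\tau$ that contains $v$, so it contains a vertex $w$ of $K_\tau$. Charge $v$ to the entry $(w,S,i)$ of $L(\tau)$. Each of the $k$ crossing entries is charged at most once for each of the fewer than $2^{d+1}$ choices of $\sigma$.

Every other vertex of $K_\rho$ is a vertex of $K_\alpha$ for a vertex $\alpha$ of $\rho$. There are $O(N)$ of these by Lemma 1(i). ◻

When step 4 of Search ends, Lemma 4 applies with $k=0$ to the final simplex and the simplex of step 3. By Lemma 3, $\omega$ is a polynomial of degree at most $d$ on the final simplex. This polynomial is determined by its values at the $O(1)$ points whose barycentric coordinates are multiples of $1/d$. So Search is correct, provided that Shrink preserves the maximum.

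### 4.2 How Shrink works

**Lemma 5** *Suppose that $\dim\tau\ge1$, that $\omega$ is positive somewhere on $\tau$, and that Search is correct on simplices of smaller dimension. Then the simplex returned by Shrink$(\tau,L,s)$ contains a maximizer of $\omega$ over $\tau$.*

*Proof.* We may assume that step 4 is reached. Pieces are closed, so the returned piece contains $\beta$. If $\beta$ is a maximizer, we are done.

Otherwise, the set $U=\{\alpha\in\mathrm{aff}(\tau):\omega(\alpha)>\omega(\beta)\}$ contains every maximizer over $\tau$. It is convex by Lemma 2, and it avoids the facets of all pieces by the choice of $\beta$. Hence it lies in the relative interior of a single piece.

Take $\alpha\in U$. Since $\omega(\alpha)>\omega(\beta)>0$, the concavity of $\omega^{1/d}$ gives $\nabla\omega(\beta)\cdot(\alpha-\beta)>0$. So $g\ne0$, and $\beta+tg\in U$ for all small $t>0$. Step 4 therefore returns the piece that contains $U$. ◻

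The correctness of Search follows by induction on the dimension. We next measure the progress made by Shrink.

**Lemma 6** *Let $r$ be a sufficiently large constant, depending only on $d$. After $i$ consecutive updates $\tau:=$ Shrink$(\tau,L,s)$, the probability that at least $|L|/s$ entries of $L$ cross $\tau$ is at most $s(3/4)^i$.*

*Proof.* Consider one call in which $k\ge|L|/s$ entries cross $\tau$. We show that, with probability at least $1/2$, at most $k/2$ entries cross the returned simplex.

The expected number of draws needed to see $r$ crossing entries is at most $rs$. By Markov's inequality, step 2 is reached with probability at least $3/4$. Given this, the samples are independent and uniform among the $k$ crossing entries.

Call a segment in $\tau$ *heavy* if more than $k/(2d^2)$ entries cross it. Let $m=\dim\tau$, and number the $r+m+1$ hyperplanes of $\mathrm{aff}(\tau)$ given by the samples and the facets of $\tau$. Each vertex of a piece is the intersection of $m$ of them. So each edge of a piece is specified by one of at most $(r+d+1)^{2d}$ choices of indices.

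Fix such a choice and condition on the at most $2d$ samples that it names. Suppose that it specifies a heavy segment. This segment can be an edge of a piece only if none of the other samples crosses it. Hence the probability that some piece has a heavy edge is at most
$$(r+d+1)^{2d}\left(1-\frac1{2d^2}\right)^{r-2d},$$
which is at most $1/4$ for large $r$. A piece has at most $d^2$ edges, so at most $k/2$ entries cross a piece without heavy edges. This proves the claim.

Let $X$ be the number of crossing entries if that number is at least $|L|/s$, and zero otherwise. It never increases, and by the claim each call multiplies its expectation by at most $3/4$. After $i$ calls, $\mathbb{E}[X]\le(3/4)^i|L|$. Markov's inequality finishes the proof. ◻

### 4.3 The generation of $L(\tau)$ and the running time

**Lemma 7** *If $K_\tau$ has $O(N)$ vertices, then $L(\tau)$ can be generated in $O(nN)$ time. The same time suffices to list the vertices of $P_1$ and $P_2$, and to evaluate $\omega$ and $\nabla\omega$ at a point.*

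*Proof.* Find one vertex of $K_\tau$ by minimizing the coordinates lexicographically, using Lemma 1(iii). Then traverse the graph of $K_\tau$, which is connected. The $O(1)$ constraints tight at a vertex give the directions of its $O(1)$ edges in $O(1)$ time. For each edge, scanning all constraints finds the other endpoint and its tight constraints in $O(n)$ time. A balanced search tree records the visited vertices. The same traversal works for $P_1$, $P_2$ and $Q_\alpha$.

The faces of $Q_\alpha$ through a vertex, and their incidences, depend only on the constraints tight there. Naming each face by its tight constraints and sorting the names gives the face lattice in $O(N\log n)$ time. The volumes of all faces follow in order of increasing dimension, since a face decomposes into the pyramids that join one of its vertices to its facets. This gives $\omega(\alpha)$ and, by Lemma 2, $\nabla\omega(\alpha)$. ◻

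Let $E\ge N$ bound the time to evaluate $\omega$ and, where $\omega>0$, its gradient. Let $G$ bound the time to generate $L(\tau)$ in step 3 when $K_\tau$ has $O(N)$ vertices. A call of Shrink with $s=O(N)$ takes $O(E)$ time, apart from its $O(1)$ calls of Search.

Fix a constant $c'$ and consider one call of Search. If $C$ is large enough, Lemma 6 shows that, with probability at least $1-n^{-c'}$, fewer than $|L_0|/N=O(N)$ entries of $L_0$ cross $\tau$ after step 2. In that case, Lemma 4 applied to $\tau\subseteq\tau_0$ shows that $K_\tau$ has $O(N)$ vertices, so $|L|=O(N)$. By Lemma 6 with $s=|L|$, step 4 then ends within $O(\log n)$ iterations with probability at least $1-n^{-c'}$.

When these events occur in every call, the time $T(m)$ spent on an $m$-simplex satisfies
$$T(0)=O(1),\qquad T(m)=O\big((T(m-1)+E)\log n+G\big).$$
Therefore
$$T(d)=O\big(E\log^d n+G\log^{d-1}n\big).\tag{1}$$

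Let $p_m$ be the worst-case probability that a call on an $m$-simplex exceeds its time bound. A union bound over its own two events and its first $O(\log n)$ recursive calls gives $p_m\le2n^{-c'}+O(\log n)\,p_{m-1}$, with $p_0=0$. So $p_d\le n^{-c}$ for any prescribed constant $c$, once $c'$ is large enough.

By Lemma 7, we may take $E,G=O(nN)$. Together with the reduction in Appendix A, this proves the main theorem of [2].

**Theorem 1** *Let $d\ge3$ and $c>0$ be constants, and let $P_1$ and $P_2$ be convex polytopes in $\mathbb{R}^d$ given by $n$ halfspaces in total. For any $\varepsilon>0$, a translation whose overlap is at least the optimum minus $\varepsilon$ can be computed in the model of Section 1. With probability at least $1-n^{-c}$, the running time is $O(n^{\lfloor d/2\rfloor+1}\log^d n)$, where the hidden constant depends only on $d$ and $c$.*

## 5 A faster implementation

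The algorithm and its analysis stay the same. We replace the brute force in Lemma 7 by the following published results.

(a) In fixed dimension $d$, the intersection of $n$ halfspaces can be constructed in $O(n^{\lfloor d/2\rfloor}+n\log n)$ time [8].

(b) Two convex polyhedra in $\mathbb{R}^3$, given with their boundary structures, can be intersected in linear time [7].

(c) A convex polyhedron in $\mathbb{R}^3$ with $n$ facets can be preprocessed in $O(n\log n)$ time for the following query. Given a ray that starts in the polyhedron, report in $O(\log n)$ time its exit point and the smallest face containing that point. For a ray through the interior, this is the structure of Dobkin and Kirkpatrick [10]. For a ray within a facet, it is binary search in a convex polygon.

(d) In any fixed dimension, the face lattice of the convex hull of $n$ points can be constructed in $O(n^2+M\log n)$ time, where $M$ is the size of the lattice [16].

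We construct $P_1$ and $P_2$ once by (a). To evaluate $\omega$ and $\nabla\omega$, we construct $Q_\alpha$ by (b) if $d=3$ and by (a) if $d\ge4$. Thus $E=O(N)$. It remains to show that $G=O(N\log n)$.

*The case $d=3$.* We keep the traversal in Lemma 7. An edge of $K_\tau$ lies on a ray $(x+tu,\,y+tu')$, $t\geq0$. It ends when $x+tu$ leaves $P_1$, when $y+tu'$ leaves $P_2$, or when their difference leaves $\tau$, whichever comes first. At most two queries (c) find the endpoint and the constraints that become tight there. The constraints that stay tight along the edge are known from its first vertex. So each edge costs $O(\log n)$ time.

*The case $d\ge4$.* Since $\omega$ is positive somewhere on $\tau$, the polytope $K_\tau$ has full dimension in $\pi^{-1}(\mathrm{aff}(\tau))$. Find a relative interior point by linear programming and apply (d) to the polar polytope. Each of the $O(N)$ vertices of $K_\tau$ has $O(1)$ tight constraints, so $M=O(N)$. As $n^2\le N$, the time is $O(N\log n)$.

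The lattice gives an irredundant set of constraints for $K_\tau$ and tells which of them are tight at each vertex. We form $L(\tau)$ from the constraints of $P$ in this set. The omitted constraints are redundant for every $K_\rho$ with $\rho\subseteq\tau$, so the proof of Lemma 4 holds unchanged without them.

Substituting $E=O(N)$ and $G=O(N\log n)$ into (1) gives our second result.

**Theorem 2** *In the setting of Theorem 1, and with the same error and probability guarantees, the running time can be reduced to $O(n^{\lfloor d/2\rfloor}\log^d n)$. For $d=3$, this is $O(n\log^3 n)$.*

## 6 Discussion

Ahn, Cheng and Reinbacher asked whether the gap between their running time and the worst-case size $\Theta(n^{\lfloor d/2\rfloor})$ of a polytope can be closed. Theorem 2 leaves a factor of $\log^d n$. They also asked whether the perturbation can be avoided, and we have not settled that question. Our proof uses it for two purposes: to bound the number of tight constraints at a point, and to make $\omega$ differentiable.

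## APPENDIX

## A Input perturbation

Find an interior point of each input polytope by linear programming. If one of them has none, every translation is optimal. Otherwise, translate each polytope so that its interior point is the origin, which shifts the answer by a known vector. Scale the constraints to the form $a_i\cdot x\le1$. Another $O(1)$ linear programs give an $R$ with $P_1,P_2\subseteq[-R,R]^d$. Put
$$\delta=\min\left\{\frac12,\ \frac{\varepsilon}{16d(4R)^d}\right\}.$$
Add to each $a_i$ an independent uniform vector $u_i$ from the cube $[-\delta/(dR),\,\delta/(dR)]^d$, and let $\tilde P_1$ and $\tilde P_2$ be the resulting polytopes. All this takes $O(n)$ time.

**Lemma 8** *With probability one, $\tilde P_1$ and $\tilde P_2$ form a generic input. Any optimal translation for them gives $P_1$ and $P_2$ an overlap of at least the optimum minus $\varepsilon$.*

*Proof.* With probability one, no two perturbed vectors are parallel and no $d+1$ of them lie in a common affine hyperplane. The vectors of the constraints tight at a point $x$ lie in the hyperplane $\{a:a\cdot x=1\}$, so there are at most $d$ of them.

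Let $\mu_j(x)=\max_{i\in I_j}a_i\cdot x$. For $x\ne0$, we have $\mu_j(x)>0$ and $x/\mu_j(x)\in P_j$, so $\|x\|_\infty\le R\mu_j(x)$. Hence $|u_i\cdot x|\le\delta\mu_j(x)$, and the perturbation changes $\mu_j$ by a factor between $1-\delta$ and $1+\delta$. Both $P_j$ and $\tilde P_j$ therefore contain $P_j/(1+\delta)$ and are contained in $P_j/(1-\delta)$. Their symmetric difference has volume at most
$$\big((1-\delta)^{-d}-(1+\delta)^{-d}\big)(2R)^d\le 2\delta\cdot d\,2^{d+1}(2R)^d\le\varepsilon/4.$$
So the perturbation changes the overlap by at most $\varepsilon/2$ at every translation. Applying this at an old optimum and at a new one proves the lemma. ◻

If the exact overlap of the unperturbed polytopes at the reported translation is also wanted, one halfspace intersection [8] gives it in $O(N+n\log n)$ time. This is within the bounds of both theorems.
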